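# Finite-parameter Ansätze and replica symmetry breaking in random K-Satisfiability at positive temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order parameter of a finite-connectivity spin-glass with broken replica symmetry is a distribution over field distributions. We ask whether the latter can be confined to a family with finitely many parameters. We treat random K-Satisfiability with $K\ge3$ at positive temperature. Whenever the replica symmetric bound is not exact, trials with $d$ parameters per level and a fixed Lipschitz constant miss the free-energy by at least $\exp(-d^{2+o(1)})$, however many steps of symmetry breaking they use. Whenever one step improves on replica symmetry, the best one-step trial made of $L$ field distributions misses the one-step optimum by $\exp(-\Theta(\ln^2L))$. Both hypotheses are shown to hold at large clause density. Finally, every solution of Monasson's one-step saddle-point equation with $0<m<1$ that is not replica symmetric has a support of infinite Hausdorff dimension.

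## I. INTRODUCTION

In the Sherrington-Kirkpatrick (SK) model, replica symmetry breaking (RSB) may require infinitely many steps, but one real number per spin is enough at each of them. The field at one level of the hierarchy determines the law of the fields at all later levels. This is why Parisi's solution reduces to a partial differential equation in one space variable.

For finite-connectivity (FC) models, Monasson [1] argued that already the first step calls for a probability distribution $\mathcal P[\rho]$ over all field distributions $\rho$. He observed that the earlier Ansatz of Wong and Sherrington [2] could suffice if the relevant $\rho$'s were labelled by a real parameter, and he expected this to fail in general. Finite-parameter Ansätze have remained a natural tool. Biroli, Monasson and Weigt [3] applied a Gaussian one to random K-Satisfiability (K-SAT). Parisi [4] proposed a Markov Ansatz for continuous RSB on the Bethe lattice, while expecting the true optimum to lie outside it; see also Concetti [5].

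The unrestricted theory is now rigorous. The hierarchical functional of Mézard and Parisi [6] bounds the free-energy [7,8], and its infimum is exact for K-SAT [9] (see also [10] for even arity). These results do not say how large the order parameter has to be. It can be small: the satisfiability threshold is given by one step of RSB with fields taking three values, that is by a two-parameter family of $\rho$'s [11,12]. We know of no earlier lower bound on the number of parameters at positive temperature.

In this paper, we prove such a bound for K-SAT with $K\ge3$, whenever the replica symmetric (RS) bound is not exact. It applies to Lipschitz families, is uniform in the number of RSB steps, and has the optimal exponent for one step. Some regularity must be assumed, since any uncountable standard Borel space can be labelled measurably by one real number.

The results are stated in Section II. In Section III, we show that a nearly optimal trial nearly solves the saddle-point equation. Section IV contains the main construction: four iterations of this equation produce field distributions that fill a cube of arbitrarily high dimension. In Section V, we compare this cube with what a small Ansatz can contain.

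## II. THE ORDER PARAMETER AND ITS SIZE

### A. Hierarchical trials

We fix $K\ge3$, the number $\alpha>0$ of clauses per variable, and the inverse temperature $0<\beta<\infty$. The energy is the number of violated clauses. We set
$$b=1-e^{-\beta},\qquad b_j=2^{j-K}b .$$
Let $V$ be the space of probability measures on $[0,1]$, with the Wasserstein distance $W_1$.

A *trial* $\mathcal P$ with $r$ steps consists of:

- break-points $0=m_0<m_1<\dots<m_r<1$;
- a right-continuous filtration $(\mathcal F_u)_{0\le u\le1}$ on a standard probability space, which changes only at $m_1,\dots,m_r$;
- an $\mathcal F_1$-measurable variable $x\in[0,1]$.

Here $x$ is the probability that a literal is false in a pure state, which is equivalent to its effective field, and $\mathcal F_0$ is the quenched information on the site. We identify trials having the same nested conditional laws. Since signs are random, we require invariance under $x\to1-x$.

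We write $\mathbb E_u=\mathbb E(\,\cdot\,|\mathcal F_u)$ and $x_u=\mathbb E_ux$. For $v\ge u$, let $\rho_{u,v}\in V$ be the law of $x_v$ given $\mathcal F_u$. The *profile* at level $u$ is $\rho_u=(\rho_{u,v})_{v\ge u}$. The distance between profiles is $\sup_vW_1$.

RS trials are those with $r=0$. For $r=1$, a trial is a break-point $m$ together with the law $\mathcal P[\rho]$ of the conditional distribution $\rho$ of $x$ given $\mathcal F_0$. This is the order parameter of [1].

### B. Free-energy functional and saddle-point equation

Let $X$ be bounded given $\mathcal F_0$. Put $[X]_u=X$ for $u\ge m_r$, and
$$[X]_u=\frac1{m_j}\ln\mathbb E_u\,e^{m_j[X]_{m_j}}\qquad(m_{j-1}\le u<m_j).$$
The *tilt by $X$* is the probability measure with density
$$\prod_{j=1}^r\exp m_j\big([X]_{m_j}-[X]_{m_{j-1}}\big).\tag{1}$$
It leaves the law on $\mathcal F_0$ unchanged. A superscript $X$ marks quantities computed under this tilt.

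Take independent copies of the trial, and independent $\mathcal F_0$-measurable Poisson variables $\nu_0,\nu_1$ of mean $K\alpha/2$. Define
$$Z_\sigma=\prod_{a\le\nu_\sigma}\Big(1-b\prod_{i<K}x^{(\sigma,a,i)}\Big),\qquad\sigma=0,1,$$
$$\Phi(\mathcal P)=\mathbb E[\ln(Z_0+Z_1)]_0-\alpha(K-1)\,\mathbb E\big[\ln(1-b\,x^{(1)}\cdots x^{(K)})\big]_0 .\tag{2}$$
Let $\Phi_r$ be the infimum of $\Phi$ over trials with at most $r$ steps, and $\Phi_\infty$ the infimum over all trials. By [9, Theorem 2.1], $\Phi_\infty$ is the limit of $N^{-1}\overline{\ln Z}$ for random K-SAT on $N$ variables. We use this theorem only to interpret $\Phi_\infty$.

The *cavity map* produces a trial $\mathcal T\mathcal P$ with the same break-points. Its variable is $x=Z_0/(Z_0+Z_1)$, and its measure is the tilt by $\ln(Z_0+Z_1)$. For $r=1$, the equation $\mathcal T\mathcal P=\mathcal P$ is the saddle-point equation of [1], where it is written for a generating functional.

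### C. Results

For an integer $L\ge16$, put $\eta_L=\exp(-(\ln\ln L)^4)$. We call a trial *$L$-compressible* if, for each $u$, there are $L$ fixed profiles such that $\rho_u$ is within $\eta_L$ of one of them, outside an event of probability at most $\eta_L^{\ln L}$.

**Theorem 1.** *Let $r\in\{1,2,\dots,\infty\}$ and assume $\Phi_r<\Phi_0$. There are $C$ and $L_0$, depending only on $K,\alpha,\beta$ and $\Phi_0-\Phi_r$, such that for $L\ge L_0$ every $L$-compressible trial with at most $r$ steps satisfies*
$$\Phi(\mathcal P)\ge\Phi_r+e^{-C\ln^2L}.$$

For $r=\infty$, the hypothesis says that the RS bound is not exact, and the error is measured from the true free-energy.

A trial has *$d$ parameters with constant $\Lambda$* if, for each $u$, the profile $\rho_u$ lies almost surely in the image of a subset of $[0,1]^d$ under a $\Lambda$-Lipschitz map. The cube carries the supremum norm, and the map may depend on $u$ and on the trial.

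For example, suppose that $x_u$ is Markov for the filtration, with transitions that preserve stochastic order, as in the SK model. The $W_1$ distance between ordered laws is the difference of their means, so $d=\Lambda=1$.

**Corollary.** *Under the hypothesis of Theorem 1, every trial with at most $r$ steps and $d\ge1$ parameters with constant $\Lambda\ge2$ satisfies*
$$\Phi(\mathcal P)\ge\Phi_r+\exp\big(-Cd^2(\ln\Lambda+\ln^4d)^2\big).$$

For one step, the exponents are optimal.

**Theorem 2.** *Assume $\Phi_1<\Phi_0$. Let $\Delta_L$ be the infimum of $\Phi-\Phi_1$ over one-step trials in which $\rho$ takes at most $L$ values. There are $c,C>0$ such that, for large $L$,*
$$e^{-C\ln^2L}\le\Delta_L\le e^{-c\ln^2L}.$$
*For fixed $\Lambda\ge2$, the corresponding infimum over one-step trials with $d$ parameters is $\exp(-d^{2+o(1)})$.*

The next statement concerns all saddle-points, whether optimal or not.

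**Theorem 3.** *Let $\mathcal P$ be a one-step solution of $\mathcal T\mathcal P=\mathcal P$ with $0<m<1$, in which $\rho$ is not almost surely a Dirac mass. Then the closed support of $\mathcal P[\rho]$ in $V$ has infinite Hausdorff dimension. For some $c>0$ and all small $\varepsilon$, at least $\exp(c\,\varepsilon^{-1/5})$ balls of radius $\varepsilon$ are needed to cover it.*

In Appendix B we show that $\Phi_1<\Phi_0$ for every $K\ge3$ and $\beta>0$ once $\alpha$ is large. The hypothesis of Theorem 1 then holds for all $r$.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $K,\alpha,\beta$ and on the numbers $\gamma,\delta$ introduced in Section III D. In particular, they do not depend on the number of steps.

## III. VARIATIONS OF THE FREE-ENERGY FUNCTIONAL

### A. Elementary rules

**(R1)** The bracket is monotone, and $[[X]_v]_u=[X]_u$ for $u\le v$. For a sum of variables belonging to independent trials, the bracket is additive and the tilt factorises. Moreover,
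$$\mathbb E_uX\le u^{-1}\ln\mathbb E_ue^{uX}\le[X]_u\le\ln\mathbb E_ue^X .$$

**(R2)** We have $[X+Y]_u=[X]_u+[Y]_u^X\ge[X]_u+\mathbb E_u^XY$. Tilting by $X$ and then by $Y$ is tilting by $X+Y$.

**(R3)** If $X$ ranges in an interval of length $R$, any product of consecutive factors in (1) lies in $[e^{-R},e^R]$. This bounds both the density on $\mathcal F_u$ and the conditional density given $\mathcal F_u$.

**(R4)** If $e^G\le e^X+e^Y$, then $e^{u[G]_u}\le e^{u[X]_u}+e^{u[Y]_u}$ for $0<u\le1$.

Rules (R1) and (R2) follow by backward induction and Jensen's inequality. For (R3), sum by parts. The logarithm of a product ending at index $j$ is $m_j$ times the difference between $[X]_{m_j}$ and a convex combination of earlier brackets. For (R4), the inequality survives a decrease of the exponent, because $t\mapsto t^a$ is subadditive for $a\le1$. It also survives the conditional expectation taken at each break-point.

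### B. Expansion in multi-overlaps

We use two known facts on Ruelle's cascade with parameters $m_1,\dots,m_r$.

First, let $w_a$ be the weights of its leaves, and let $X_a$ be copies of $X$ generated along its branches. Then $\mathbb E[X]_0=\mathbb E\ln\sum_aw_ae^{X_a}$ [8, Proposition 2].

Second, sample $n$ leaves according to these weights. Their partitions by ancestors at depths $j=1,\dots,r$ are jointly distributed as the Bolthausen-Sznitman coalescent at times $-\ln m_j$ [13]. In this coalescent, when there are $a$ blocks, any given $k\ge2$ of them merge at rate
$$\frac{(k-2)!\,(a-k)!}{(a-1)!}.\tag{3}$$
The total rate is $a-1$. A merger at time $t$ is said to have *height* $e^{-t}$. The height at which a given pair merges is uniform on $[0,1]$.

Let $\tau$ be the coalescent tree on $n$ leaves, and let $\langle\cdot\rangle_n$ be its expectation. Generate $n$ copies of $x$ along $\tau$, so that branches merging at height $u$ share $\mathcal F_u$ and continue independently. The *multi-overlap* $Q_{\mathcal P}(\tau)$ is the expectation of the product of these copies. Jensen's inequality at each node, together with $\mathbb Ex=1/2$, gives
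$$2^{-n}\le Q_{\mathcal P}(\tau)\le1.\tag{4}$$
For independent trials $\mathcal P_1,\dots,\mathcal P_K$, expanding the logarithm as in [7,8] gives
$$\mathbb E\big[\ln(1-b\,x^{(1)}\cdots x^{(K)})\big]_0=-\sum_{n\ge1}\frac{b^n}n\Big\langle\prod_iQ_{\mathcal P_i}\Big\rangle_n.\tag{5}$$
We compare trials through
$$\epsilon_n(\mathcal P,\mathcal P')=\langle|Q_{\mathcal P}-Q_{\mathcal P'}|\rangle_n .$$

### C. Nearly optimal trials

It is well known that the cavity equation expresses stationarity of $\Phi$ [6]. For survey propagation, the gain from one iteration is estimated in [11]. We need a quantitative version that is uniform in the number of steps.

**Lemma 1.** *(i) For any two trials, $|\Phi(\mathcal P)-\Phi(\mathcal P')|\le C\sum_nb^n\epsilon_n(\mathcal P,\mathcal P')$.*

*(ii) There is $\kappa=\kappa(K,\alpha,\beta)>0$ with the following property. If $\mathcal P$ has at most $r$ steps and $\Delta=\Phi(\mathcal P)-\Phi_r$, then for $j\le4$,*
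$$\Phi(\mathcal T^j\mathcal P)-\Phi_r\le C\Delta^\kappa,\qquad\epsilon_n(\mathcal P,\mathcal T^j\mathcal P)\le C^n\Delta^\kappa .$$

*Proof.* Adding idle break-points changes neither $\Phi$ nor $Q$, so we may assume that the two trials have the same ones. Let $\mathcal P_t=(1-t)\mathcal P+t\mathcal P'$, the choice being made in $\mathcal F_0$. Its multi-overlap $Q_t$ is affine in $t$.

The first term of (2) is the expectation of a function of a Poisson process of clauses. Its derivative is the mean increment caused by one more clause, integrated against the derivative of the intensity. By (R2) and symmetry, this increment is of the form (5), with one input distributed as $\mathcal T\mathcal P_t$. Including the second term of (2), we obtain
$$\frac{d}{dt}\Phi(\mathcal P_t)=-\alpha K(K-1)\sum_n\frac{b^n}n\big\langle Q_t^{K-2}(Q_{\mathcal T\mathcal P_t}-Q_t)(Q_{\mathcal P'}-Q_{\mathcal P})\big\rangle_n .\tag{6}$$
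This proves (i).

Now take $\mathcal P'=\mathcal T\mathcal P$. At $t=0$ the derivative is $-S$, where
$$S=\alpha K(K-1)\sum_n\frac{b^n}n\big\langle Q_{\mathcal P}^{K-2}(Q_{\mathcal T\mathcal P}-Q_{\mathcal P})^2\big\rangle_n\le C.$$
Coupling the inputs gives $|Q_{\mathcal T\mathcal P_t}-Q_{\mathcal T\mathcal P}|\le\alpha K(K-1)t$. Hence $\Phi(\mathcal P_t)\le\Phi(\mathcal P)-St+Ct^2$. Since $\mathcal P_t$ has at most $r$ steps, the choice $t=S/(2C)$ yields $S^2\le4C\Delta$. By (4) and the Cauchy-Schwarz inequality,
$$\epsilon_n(\mathcal P,\mathcal T\mathcal P)\le\min(1,C^n\Delta^{1/4}).$$
Choose $\theta\in(0,1)$ with $bC^\theta<1$, and use $\min(1,y)\le y^\theta$ in (i). As $\Delta$ is bounded, this gives $\Phi(\mathcal T\mathcal P)-\Phi_r\le C\Delta^{\theta/4}$. Four iterations prove (ii). ∎

### D. Back to RS: break-points near 0 and 1

It was observed in [1] that $m=0$ and $m=1$ give back the RS theory. More generally, a trial that improves on RS must fluctuate at intermediate levels.

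**Lemma 2.** *For each $\gamma_0>0$ there is $\gamma\in(0,1/2)$ such that $\Phi(\mathcal P)\le\Phi_0-\gamma_0$ implies, for all $0<\delta\le\gamma$,*
$$\|x_{1-\delta}-x_\delta\|_2\ge\gamma .\tag{7}$$

*Proof.* Let $\mathcal P'$ be the RS trial with variable $x_\delta$, so that $Q_{\mathcal P'}=\mathbb Ex_\delta^n$. With probability at least $1-n^2\delta$, all heights of $\tau$ lie in $[\delta,1-\delta]$. In that case each copy of $x$ may be replaced in $Q_{\mathcal P}$ by its value $x_{1-\delta}$, and all copies share $x_\delta$. Thus
$$\epsilon_n(\mathcal P,\mathcal P')\le n^2\delta+n\|x_{1-\delta}-x_\delta\|_2 .$$
Lemma 1(i) gives $\gamma_0\le C(\delta+\|x_{1-\delta}-x_\delta\|_2)$. Any $\gamma\le\gamma_0/(2C)$ will do. ∎

## IV. FIELD DISTRIBUTIONS GENERATED BY THE SADDLE-POINT EQUATION

### A. Coordinates on V

Put $w=1-\delta$ and $J=[\delta/2,\delta]$. For $u\in J$, we reduce the profile to one element of $V$,
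$$\bar\rho_u=\frac1\delta\int_w^1\rho_{u,v}\,dv .$$
This reduction is 1-Lipschitz.

Let $D$ be a large integer, and let $M$ be the least odd integer above $4\pi D/b_3$. The $M$ Chebyshev nodes of $[0,1]$ are
$$\chi_j=\tfrac12\big(1-\sin(\pi j/M)\big),\qquad|j|<M/2 .$$
Their Lagrange polynomials, which satisfy $\phi_i(\chi_j)=\delta_{ij}$, are
$$\phi_i(x)=\frac1M\Big(1+2\sum_{k=1}^{M-1}T_k(2\chi_i-1)\,T_k(2x-1)\Big),$$
where $T_k$ is the Chebyshev polynomial. On $[0,1]$ we have $|\phi_i|\le2$ and $|\phi_i'|\le4M^2$. The absolute values of the coefficients of $\phi_i$ sum to at most $2\cdot6^M$.

Define $\lambda:V\to\mathbb R^D$ by
$$\lambda_i(\rho)=D^3\int\phi_i\,d\rho-1,\qquad1\le i\le D.$$
Each $\lambda_i$ is bounded by $3D^3$ and is $CD^5$-Lipschitz.

**Proposition.** *Let $\gamma>0$, and let $\delta>0$ be small enough in terms of $K,\beta,\gamma$. Suppose that $\mathcal T^2\mathcal P$ satisfies (7). Then, for $D\ge C$, $u\in J$, $a\in[0,1]^D$ and $0<\eta\le1/D$, the trial $\mathcal T^4\mathcal P$ satisfies*
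$$\mathbb P\big(\|\lambda(\bar\rho_u)-a\|_\infty\le\eta\big)\ge\exp\big(-CD\ln^3(1/\eta)\big).\tag{8}$$

The rest of this Section proves the Proposition. The trial $\mathcal T^4\mathcal P$ is computed at the root of a random tree of clauses, whose variables of generation $j\le4$ carry copies of $\mathcal T^{4-j}\mathcal P$. A variable with no clause below it has $x=1/2$, and we call it *empty*. We shall prescribe a finite part of the tree so that $\bar\rho_u$ has a main peak at $\chi_0=1/2$ and small peaks of adjustable weights at $\chi_1,\dots,\chi_D$.

### B. Constant fields

Let $q=1-b_1$. Consider a variable of generation 2 with $j$ clauses in $Z_0$, none in $Z_1$, and only empty inputs. It has $x=q^j/(1+q^j)$. A clause whose inputs are this variable and $K-2$ empty ones contributes the factor $e^{-a_j}$, where
$$a_j=-\ln\Big(1-\frac{b_2\,q^j}{1+q^j}\Big),\qquad cq^j\le a_j\le Cq^j .$$
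Attaching this clause to a variable of generation 1 changes $\ln(Z_0/Z_1)$ by $\pm a_j$, according to its sign.

Let $|s|\le C\ln D$ and $0<h<1/2$. The greedy expansion approximates $s$ within $h$ using $O(\ln D)$ copies of $a_0$ and $O(1)$ copies of each $a_j$ with $1\le j\le C\ln(1/h)$. A constant field $s$ can therefore be imposed on a variable of generation 1, within $h$, using
$$O\big(\ln D+\ln^2(1/h)\big)\tag{9}$$
clauses in total. We first treat such fields as real parameters, and round them at the end.

### C. Switches

We next build a variable of generation 1 whose value is nearly 0 or 1, and is nearly decided by level $w$. A *switch* has a constant field $s$ and $k$ further clauses in $Z_0$. Each of these has $K-2$ empty inputs and one unconstrained input $z^{(i)}$, distributed as $\mathcal T^2\mathcal P$. Put
$$y^{(i)}=\ln(1-b_2z^{(i)}),\qquad Y=s+\sum_{i\le k}y^{(i)},\qquad G=\ln(1+e^Y).$$
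The value of the switch is $\xi=e^Y/(1+e^Y)$, under the tilt by $G$.

For one unconstrained input, define the $\mathcal F_u$-measurable quantity
$$\Gamma(y)=\tfrac12[y]_u-\big[\tfrac12[y]_w\big]_u .$$

**Lemma 3.** *There is $c_0>0$ such that $\mathbb P(\Gamma(y)\ge c_0)\ge c_0$ for every $u\in J$.*

*Proof.* By (R1), $[y]_w$ lies between $w^{-1}\ln\mathbb E_we^{wy}$ and $\ln\mathbb E_we^y=\ln(1-b_2z_w)$. Since $|y|\le\beta$, these two quantities differ by at most $C_\beta\delta$, with $C_\beta$ depending only on $\beta$. The map $z\mapsto\ln(1-b_2z)$ has slope at least $b_2$ in absolute value. By (7), for $\delta$ small enough,
$$\big(\mathbb E\operatorname{Var}_u[y]_w\big)^{1/2}\ge b_2\|z_w-z_u\|_2-C_\beta\delta\ge b_2\gamma/2 .$$
The conditional variance is bounded, so it is at least $c$ with probability at least $c$.

Put $X=\frac12[y]_w$. By (R2), $[X]_u^X=[y]_u-[X]_u$ and $[-X]_u^X=-[X]_u$. Hence, by (R1) and (R3),
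$$2\Gamma(y)=[X]_u^X+[-X]_u^X\ge\frac1u\ln\big(\mathbb E_u^Xe^{uX}\,\mathbb E_u^Xe^{-uX}\big)\ge\frac1u\ln\big(1+u^2e^{-\beta}\operatorname{Var}_uX\big).$$
In the last step we wrote the product as the mean of $\cosh u(X-X')$ over two conditionally independent copies. Since $u\ge\delta/2$, the claim follows. ∎

We call an input *good* if $\Gamma(y)\ge c_0$.

**Lemma 4.** *Let $B=\mathbf 1\{[Y]_w>0\}$. If all $k$ inputs are good, then $\mathbb E_u^G|\xi-B|\le Ce^{-ck}$, uniformly in $s$.*

*Proof.* We have $G+\ln(1+\xi)=\ln(1+2e^Y)$, $\ln(1+\xi)\ge\xi\ln2$ and $G\ge0$. Rules (R2) and (R4) give
$$\ln2\;\mathbb E_w^G\xi\le[\ln(1+2e^Y)]_w\le\frac2w\,e^{w[Y]_w}.$$
Likewise, $G+\ln(2-\xi)=\ln(2+e^Y)$ and $G\ge Y$ give
$$\ln2\;\mathbb E_w^G(1-\xi)\le[\ln(2+e^Y)]_w-[Y]_w\le\frac2w\,e^{-w[Y]_w}.$$
Thus
$$\mathbb E_w^G|\xi-B|\le Ce^{-w|[Y]_w|}.\tag{10}$$

It remains to show that $|[Y]_w|$ is large. Let $\Gamma=\sum_i\Gamma(y^{(i)})\ge c_0k$. We may assume $\Gamma\ge12$. Put $H=\frac12[Y]_w+\frac12\Gamma$. By additivity, and because $[G]_u\ge\max(0,[Y]_u)$,
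$$[H]_u=\tfrac12[Y]_u-\tfrac12\Gamma\le[G]_u-\tfrac12\Gamma .$$
The tilts by $G$ and by $[G]_w$ agree on $\mathcal F_w$. Rules (R2) and (R4) therefore give
$$\mathbb E_u^G\big(H-[G]_w\big)^+\le\big[\max(H,[G]_w)\big]_u-[G]_u\le\frac1u\,e^{-u\Gamma/2}.$$
By (R4) and $w\ge1/2$, we also have $[G]_w\le\max(0,[Y]_w)+2$. On the event $|[Y]_w|\le\Gamma/2$, it follows that $H-[G]_w\ge\Gamma/4-2\ge1$. This event thus has tilted conditional probability at most $u^{-1}e^{-u\Gamma/2}$. Together with (10), this proves the lemma. ∎

Set $p=D^{-3}$. Take $k=\lceil C\ln D\rceil$, so that the bound of Lemma 4 is at most $D^{-7}$. The function $\pi(s)=\mathbb E_u^G\xi$ is continuous, and $s-k\beta\le Y\le s$. Hence there are $s^-<s^+$, both $O(\ln D)$ in absolute value, such that
$$\pi(s^-)=p/4,\qquad\pi(s^+)=8p,\qquad\pi\le8p\ \text{ on }[s^-,s^+].\tag{11}$$

### D. Assembly at the root

Give the root $D$ clauses in $Z_0$ and none in $Z_1$. The inputs of clause $i$ are a switch $\xi_i$ with field $s_i$, a variable of constant value $t_i$, and $K-3$ empty variables. This is where $K\ge3$ is used. Then
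$$Z_0=\prod_{i\le D}(1-b_3t_i\xi_i),\qquad x=\frac{Z_0}{1+Z_0}.$$
Choose $t_i$ so that $(1-b_3t_i)/(2-b_3t_i)=\chi_i$. Our choice of $M$ gives $c/D\le t_i\le1/2$, so $t_i$ is produced by a constant field of size $O(\ln D)$.

**Reaching the target.** Fix the $\mathcal F_u$-data of the $kD$ unconstrained inputs, and assume that all are good. Let $s_i$ range in the interval $[s_i^-,s_i^+]$ of (11). Before the tilt at the root, the switches are conditionally independent. That tilt is by $\ln(1+Z_0)\in[0,\ln2]$. By (R3), it changes conditional probabilities by a factor in $[1/2,2]$.

Let $\tilde x$ be the value of $x$ when each $\xi_i$ is replaced by its indicator $B_i$. It is $\mathcal F_w$-measurable. Under the final measure, Lemma 4 gives, for $v\ge w$,
$$\mathbb E_u|x_v-\tilde x|\le\mathbb E_u|x-\tilde x|\le2D^{-6}.$$
We have $\tilde x=\chi_0$ if no indicator equals 1, and $\tilde x=\chi_i$ if only $B_i$ does. Two or more equal 1 with conditional probability $O(D^2p^2)=O(D^{-4})$. Using the bounds on $\phi_i$ and $\phi_i'$, we obtain
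$$\tfrac12\pi_i(s_i)-O(D^{-4})\le\int\phi_i\,d\bar\rho_u\le2\pi_i(s_i)+O(D^{-4}).$$
For large $D$, it follows that $\lambda_i<0$ on the face $s_i=s_i^-$ and $\lambda_i>1$ on the face $s_i=s_i^+$, whatever the other $s_j$.

Suppose that each of the $2D$ constant fields changes by at most $h\le1/D$. Then both $x$ and the total tilting function $\sum_iG_i+\ln(1+Z_0)$ change by $O(Dh)$. By (R2) and (R3), all conditional densities change by factors $e^{O(Dh)}$. Hence $x_v$ changes by $O(Dh)$, and $\lambda(\bar\rho_u)$ by $O(D^6h)$.

In particular, $\lambda(\bar\rho_u)$ is continuous in $(s_1,\dots,s_D)$. By the Poincaré-Miranda theorem, the inequalities on opposite faces imply that it takes the value $a$. We round all fields within $h=c\eta D^{-6}$, using Section IV B. The resulting finite tree has $\|\lambda(\bar\rho_u)-a\|_\infty\le\eta$. By (9), it has $n\le CD\ln^2(1/\eta)$ prescribed clauses.

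**The probability.** Place the unconstrained inputs at the same positions in all these trees. The trees then form a finite list of disjoint events. For each good set of $\mathcal F_u$-data, select the first tree in the list that works.

By the Poisson formula, each tree has probability at least $e^{-Cn\ln n}$. Before the tilts at generations 1 and 0, the unconstrained inputs are independent of each other and of the rest of the tree. They are all good with probability at least $c_0^{kD}$. By (R3), the two tilts together have density at least $\frac12e^{-\beta kD}$ on $\mathcal F_u$. The product of these three bounds gives (8). ∎

## V. APPLICATION TO FINITE-PARAMETER ANSÄTZE

### A. Proof of Theorem 1

Let $\Delta=\Phi(\mathcal P)-\Phi_r$ and $\gamma_0=(\Phi_0-\Phi_r)/2$. If $C\Delta^\kappa>\gamma_0$ in Lemma 1, then $\Delta$ is bounded below by a constant and we are done. Otherwise Lemma 2 applies to $\mathcal T^2\mathcal P$, and the Proposition holds with $\gamma,\delta$ determined by $K,\alpha,\beta,\gamma_0$.

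We look for a polynomial that is very small under $\mathcal P$ but not under $\mathcal T^4\mathcal P$. Put $D=\lceil9\ln L\rceil$ and fix $u\in J$. The $L$ profiles in the definition of compressibility give, through $\bar\rho_u$ and $\lambda$, a set of $L$ points in $[-3D^3,3D^3]^D$.

The polynomials on $\mathbb R^D$ that are affine in each variable form a space of dimension $2^D$. Require all derivatives of order less than $D/4$ to vanish at the $L$ points. By Hoeffding's inequality, the number of conditions is at most
$$L\sum_{j<D/4}\binom Dj\le L\,2^De^{-D/8}<2^D .$$
There is thus a nonzero solution $F$. We normalise it by $\max_{\{0,1\}^D}|F|=1$ and write
$$F(\lambda)=\sum_{a\in\{0,1\}^D}F(a)\prod_i\lambda_i^{a_i}(1-\lambda_i)^{1-a_i}.\tag{12}$$

By (12), $F$ and all its derivatives are bounded by $(7D^3)^D$ on $[-3D^3,3D^3]^D$. Taylor's formula at the nearest of the $L$ points gives, for large $L$,
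$$\mathbb E_{\mathcal P}F(\lambda(\bar\rho_u))^2\le(14D^3)^{2D}\Big((CD^5\eta_L)^{D/2}+\eta_L^{\ln L}\Big)\le e^{-cD\ln^4D}.$$
On the other hand, (12) shows that $|F|\ge1/2$ within distance $D^{-2}$ of a vertex where $|F|=1$. The Proposition gives
$$\mathbb E_{\mathcal T^4\mathcal P}F(\lambda(\bar\rho_u))^2\ge e^{-CD\ln^3D}.$$
For large $L$, the two expectations therefore differ by at least $e^{-CD\ln^3D}$.

We now convert this into a difference of multi-overlaps. For positive integers $\mathbf k=(k_1,\dots,k_g)$, put
$$\mu_{\mathcal P}(\mathbf k,u)=\mathbb E_{\mathcal P}\prod_{i\le g}\int x^{k_i}\,\bar\rho_u(dx).$$
The function $F(\lambda(\bar\rho_u))^2$ is a constant plus a linear combination of such products, with $g\le2D$ and $k_i<M$. The absolute values of its coefficients sum to at most $e^{CD^2}$. Hence, for every $u\in J$,
$$\sum_{\mathbf k}\big|\mu_{\mathcal P}(\mathbf k,u)-\mu_{\mathcal T^4\mathcal P}(\mathbf k,u)\big|\ge e^{-CD^2},\tag{13}$$
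where the sum has at most $M^{2D}$ terms.

We show in Appendix A that, for any two trials and with $n=\sum_ik_i$,
$$\int_J\big|\mu_{\mathcal P}(\mathbf k,u)-\mu_{\mathcal P'}(\mathbf k,u)\big|\,du\le C^{\,n+g^2}\epsilon_n(\mathcal P,\mathcal P').\tag{14}$$
In (13), both $n$ and $g^2$ are $O(D^2)$. Integrating over $J$ and applying Lemma 1(ii), we find $e^{-CD^2}\le e^{CD^2}\Delta^\kappa$. Thus $\Delta\ge e^{-C\ln^2L}$. ∎

### B. Proof of the Corollary

The profiles at each level are covered by $(2\Lambda/\eta_L)^d$ balls of radius $\eta_L$. The trial is therefore $L$-compressible as soon as
$$d\ln(2\Lambda)+d(\ln\ln L)^4\le\ln L .$$
This holds for $L=\lceil\exp(C_1d(\ln\Lambda+\ln^4d))\rceil$ with $C_1$ a large constant, which also ensures $L\ge L_0$. Theorem 1 applies. ∎

### C. Proof of Theorem 2

Consider a one-step trial in which $\rho$ takes at most $L$ values. For $u<m$ the profile is determined by $\rho$. For $u\ge m$ it is the Dirac mass at $x$, and $\lceil1/\eta_L\rceil\le L$ balls suffice when $L$ is large. The trial is thus $L$-compressible, and Theorem 1 gives the lower bound.

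The upper bound is the classical cubature argument based on Carathéodory's theorem. For a one-step trial,
$$Q_{\mathcal P}(\tau)=\mathbb E\prod_i\int x^{k_i}\rho(dx),$$
where the $k_i$ are the block sizes of $\tau$ at height $m$. The multi-overlaps with at most $n$ leaves are thus indexed by the partitions of the integers up to $n$. Including the empty one, there are at most $e^{\pi\sqrt{2n/3}}$ such partitions.

Apply Carathéodory's theorem to the vector of these products, averaged over $x\to1-x$. We obtain a symmetric trial with the same $m$, the same multi-overlaps up to $n$ leaves, and at most $2e^{\pi\sqrt{2n/3}}$ values of $\rho$. By Lemma 1(i), $\Phi$ changes by at most $Cb^n$. Taking $n=\lfloor c\ln^2L\rfloor$ and optimising over the initial trial gives $\Delta_L\le e^{-c\ln^2L}$.

Finally, any $2^d$ profiles may be labelled by the vertices of $[0,1]^d$, and this labelling is 1-Lipschitz. So $d$ parameters achieve an error $e^{-cd^2}$. The Corollary gives the matching exponent. ∎

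### D. Proof of Theorem 3

Here $\gamma=\|x-x_0\|_2>0$. Choose $\delta<\min(m,1-m)$ small enough for the Proposition. Then (7) holds, $\bar\rho_u=\rho$ for $u\in J$, and $\mathcal T^4\mathcal P=\mathcal T^2\mathcal P=\mathcal P$.

The support of $\mathcal P[\rho]$ is compact. Letting $\eta\to0$ in (8), we see that its image under $\lambda$ contains $[0,1]^D$. Since $\lambda$ is Lipschitz, the support has Hausdorff dimension at least $D$, for every large $D$. Preimages of the vertices give $2^D$ points at mutual distances at least $cD^{-5}$, which proves the covering bound. ∎

Such solutions exist whenever $\Phi_1<\Phi_0$. Indeed, fix an $m$ at which some trial has $\Phi<\Phi_0$. By Lemma 1(i), $\Phi$ is continuous on the compact set of symmetric laws on $V$, so it attains its minimum there. By (6), a minimiser has the same multi-overlaps as its image under $\mathcal T$. These determine a law on $V$, by the Stone-Weierstrass theorem.

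## VI. CONCLUSION

For K-SAT with $K\ge3$ at positive temperature, the functional order parameter introduced in [1] cannot be reduced to a Lipschitz family of fixed dimension and constant once the RS bound fails. Adding RSB steps does not remove the obstruction. The reason is that finite pieces of the formula turn any fluctuation between states into arbitrarily many independent degrees of freedom. The loss may nevertheless be very small. At one step it decreases faster than any power of $L$, so our results are compatible with accurate variational approximations such as those of [3].

Several questions remain open. We do not know whether Theorem 1 is sharp for two or more steps. Theorem 3 concerns the closed support, and we have not shown that $\mathcal P[\rho]$ cannot concentrate on a non-closed set of finite dimension. Lastly, the construction uses clauses of length at least three and the constant fields produced by finite subformulas. It therefore does not cover 2-SAT or the Viana-Bray model.

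## APPENDIX A: WEIGHT OF THE TWO-LEVEL TREES

We prove (14). Let $\tau(u,\mathbf v)$ be the tree whose $n$ leaves form groups of sizes $k_1,\dots,k_g$. Group $i$ merges at height $v_i\in[w,1]$, and all groups merge together at height $u$. Mergers of a single block are omitted. Then
$$Q_{\mathcal P}(\tau(u,\mathbf v))=\mathbb E\prod_i\mathbb E_u\,x_{v_i}^{k_i},$$
so that
$$\mu_{\mathcal P}(\mathbf k,u)=\delta^{-g}\int_{[w,1]^g}Q_{\mathcal P}(\tau(u,\mathbf v))\,d\mathbf v .\tag{A1}$$
The multi-overlap does not depend on the labels of the leaves. It is therefore enough to bound from below the density of these unlabelled trees under the coalescent.

Fix an ordering of the $v_i$. When a group of size $k\ge2$ is to merge, there are $s\ge k$ singletons among $a\le s+g$ blocks. By (3), the rate at which some $k$ singletons merge is
$$\frac a{k(k-1)}\binom sk\Big/\binom ak\ \ge\ \frac1k\binom{k+g}k^{-1}\ \ge\ 4^{-k}2^{-g}.$$
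Here we used that $\binom sk/\binom{s+g}k$ increases with $s$. If $g\ge2$, the last merger has rate $1/(g-1)$.

The total rate never exceeds $n$, and the time elapsed is at most $\ln(2/\delta)$. The absence of other mergers thus contributes a factor at least $(\delta/2)^n$. Passing from times to heights only increases the density. For each ordering, the density of the heights is therefore at least $C^{-n-g^2}$.

Heights of omitted mergers do not affect $Q$, and integrate to factors at most 1. There are at most $g!\le2^{g^2}$ orderings. Inserting these bounds into (A1) gives (14).

## APPENDIX B: ONE STEP IMPROVES ON RS AT LARGE α

Fix $K\ge3$ and $\beta>0$, and let $\alpha\to\infty$.

### 1. The RS optimum

For an RS trial, put $q_n=\mathbb Ex^n\le1/2$ and $A_\sigma=-\ln Z_\sigma$. Since $\ln(Z_0+Z_1)+\min(A_0,A_1)\in[0,\ln2]$, equation (2) becomes
$$\Phi=-\alpha\sum_n\frac{b^n}nf(q_n)+\frac12\mathbb E|A_0-A_1|+O(1),\qquad f(q)=\frac K2q^{K-1}-(K-1)q^K .$$
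The function $f$ is strictly increasing on $[0,1/2]$. Let $\Phi_{\rm bit}$ be the value obtained when $x$ is a fair bit, for which every $q_n$ equals $1/2$.

For every RS trial, $A_0-A_1$ is a symmetric compound Poisson variable with jumps bounded by $\beta$. Hence $\mathbb E|A_0-A_1|=O(\sqrt\alpha)$. Any sequence of trials with $\Phi\le\Phi_{\rm bit}$ must therefore have $q_2\to1/2$, so that $x$ converges in law to a fair bit. By the central limit theorem, $\mathbb E|A_0-A_1|/\sqrt\alpha$ then has the same limit as for the fair bit. It follows that
$$\Phi_0\ge\Phi_{\rm bit}-o(\sqrt\alpha).\tag{B1}$$

### 2. A better one-step trial

Let $\rho=\frac12(\delta_0+\delta_1)$ at every site, and let $m=y/\sqrt\alpha$ with $y>0$ fixed. Write $X=\ln(Z_0+Z_1)$ and $R=-\beta2^{-K}(\nu_0+\nu_1-K\alpha)$. The variable $R$ is centred and $\mathcal F_0$-measurable, so Jensen's inequality gives
$$\mathbb E[X]_0\le\mathbb EX+\frac1m\ln\mathbb E\,e^{m(X-\mathbb EX-R)}.$$
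Here $X=-\beta\min(n_0,n_1)+O(1)$, where $n_\sigma$ counts the clauses of $Z_\sigma$ whose inputs all equal 1. The variables $n_0$, $n_1$ and $\nu_0+\nu_1-n_0-n_1$ are independent and Poisson, with means $K\alpha2^{-K}$, $K\alpha2^{-K}$ and $K\alpha(1-2^{1-K})$.

Thus $(X-\mathbb EX-R)/\sqrt\alpha$ converges in law, with all exponential moments, to a centred variable $U$. Writing $2\min(n_0,n_1)=n_0+n_1-|n_0-n_1|$, we find
$$\operatorname{Var}U=\frac{\beta^2K2^{-K}}2\Big((1-2^{1-K})+\Big(1-\frac2\pi\Big)\Big)=\beta^2K2^{-K}\Big(1-2^{-K}-\frac1\pi\Big).$$
The clause bracket in (2) equals
$$\frac1m\ln\big(1-2^{-K}(1-e^{-\beta m})\big)=-\beta2^{-K}+\frac m2\beta^22^{-K}(1-2^{-K})+O(m^2).$$
Combining the two terms gives
$$\limsup_{\alpha\to\infty}\frac{\Phi-\Phi_{\rm bit}}{\sqrt\alpha}\le\frac y2\,\beta^22^{-K}\Big(1-2^{-K}-\frac K\pi\Big)+O(y^2).$$
We have $K/\pi>1-2^{-K}$ for all $K\ge3$, so the right side is negative for small $y$. With (B1), this proves that $\Phi_1<\Phi_0$ for all large $\alpha$.
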